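\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}^{p-1}}
\newcommand{\IF}{\mathit{IF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anchored Deep Ensembles Have an Influence Function:\\ Epistemic Uncertainty without Convexity,\\ Smoothness or Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
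Frequentist inference for deep ensembles relies on a central limit theorem in the training data, usually justified by replacing the network with its linearization. We prove such a theorem for the network itself. Each member minimizes the loss plus a quadratic penalty toward its random initialization. For every Lipschitz loss landscape on a compact parameter set, and for all but countably many penalty levels, the ensemble mean is Hadamard differentiable. This covers ReLU networks of any depth and width. The influence function is the sum of a generalized inverse-Hessian term and a surface integral over initializations at which two minimizers tie. Derivatives taken at a fixed seed miss the second term. The same ties make the fixed-seed data variance of order $n^{-1/2}$, although that of the ensemble is of order $n^{-1}$. For wide two-layer networks that learn features, we prove that a single network has independent Gaussian data and procedural errors, with no relation required between width and sample size. The surface term persists at infinite width, inside a kernel that replaces the neural tangent kernel. We obtain a consistent Hessian-free variance estimator and asymptotically exact batching intervals.
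\end{abstract}

\section{Introduction}

The prediction of a trained network is random for two reasons: it depends on the sample, and it depends on the seed. Huang, Lam and Zhang \cite{HLZ21} call these \emph{data variability} and \emph{procedural variability}. They estimate them by influence functions and batching, for networks trained with a penalty $\lambda\|\theta-\theta_0\|^2$ toward the random initialization $\theta_0$. Their analysis assumes that the ensemble mean is a kernel regression with the neural tangent kernel (NTK), that it is Hadamard differentiable, and that the two errors are independent Gaussians. Their sequel \cite{HLZ23} develops the theory further for linearized networks. Without linearization, three questions remain:
\begin{enumerate}[leftmargin=*]
\item\emph{Existence:} A slight change of the data can send a network to a distant minimizer. Does the ensemble nevertheless have an influence function and a $\sqrt n$ limit law?
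\item\emph{Form:} If so, is this function the average of the members' inverse-Hessian formulas?
\item\emph{Separation:} Do the data error and the procedural error become independent and Gaussian?
\end{enumerate}

We answer these questions for the minimizers of the penalized objective. The answers are yes, no, and yes for large ensembles or wide two-layer networks. The starting observation is that the penalty makes the trained weights the gradient of a \emph{convex} function of the initialization, however irregular the loss is. The Hessian of that convex function is a measure, and we show that it determines the response to every Lipschitz perturbation of the loss.

The contributions are these:\\
(1) We prove Hadamard differentiability of the ensemble mean, with an exact formula and no assumption on the landscape beyond Lipschitz continuity (Theorem \ref{thm:diff}). A countable set of penalty levels must in general be excluded.\\
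(2) We derive the joint limit law of the two errors for any fixed architecture (Theorem \ref{thm:clt}), and an exact $n^{-1/2}$ law for the data variance at a fixed seed (Theorem \ref{thm:seed}).\\
(3) We prove the Gaussian expansion postulated in \cite[Section 5]{HLZ21} for a single over-parameterized two-layer network in the feature-learning scaling (Theorem \ref{thm:wide}). Here optimality in one neuron at a time suffices.\\
(4) We justify a Hessian-free influence estimator and batching (Theorems \ref{thm:est} and \ref{thm:batch}).

\textbf{Related Work.} Ensembles with this penalty are called anchored \cite{PLB20}. The inverse-Hessian influence function was brought to deep learning in \cite{KL17}, and its fragility is documented in \cite{BPF21}. Mlodozeniec et al.\ \cite{MR25} ask how the law of a trained model depends on the data. Under smoothness and spectral conditions, they recover the Hessian formula from derivatives along a training trajectory. Such derivatives do not record mass moving between minimizers. Central limit theorems for feature-learning networks \cite{CRBV20,DG26,WB26} describe width fluctuations along gradient dynamics, under smoothness conditions.

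Several of our ingredients have precedents. A random linear term makes nonconvex minimizers stable in $L^1$ \cite{AGH19,SN20}; Lemma \ref{lem:disp}(b) is a Gaussian version of that fact, which gives no derivative. Differentiability under \emph{linear} perturbations is the basis of perturbed optimizers \cite{BB20}. For a \emph{finite} parameter set, our surface term is the Hessian familiar from semidiscrete optimal transport \cite{KMT19}. In that setting Sadhu, Goldfeld and Kato \cite{SGK24} prove Gaussian limits for linear functionals and an $n^{-1/2}$ rate for squared errors. These are the closest results we know, and they rest on the polyhedral structure of the cells. For general landscapes we use the chain rule of Ambrosio and Dal Maso \cite{AD90}. The bias of pathwise derivatives at discontinuities is well known in simulation \cite{GH87}.

\section{Statistical Framework of Anchored Training}

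The data $z_i=(x_i,y_i)\in\R^d\times\R$, $i\le n$, are i.i.d.\ with law $P$ and empirical measure $P_n$. The weights range over an arbitrary compact set $\Theta\subset\R^p$ of diameter $\Delta$, such as a large box or a finite grid. We write $\|g\|$ for the Lipschitz constant of $g:\Theta\to\R$. It is a complete norm on the space $\Lip(\Theta)$ once constants are factored out.

Let $\ell_z(\theta)$ be the loss at $z$, and put $L_P=P\ell$ and $L_n=P_n\ell$. The quantity of interest is a function $f\in\Lip(\Theta)$, typically the prediction $f(\theta)=h_\theta(x_0)$ at a test point.

\textbf{Procedural Variability.} A seed is a pair $\Gamma=(\xi,\lambda)$, independent of the data. The anchor $\xi\sim\mathcal N(0,I_p)$ has density $\rho$. The penalty level $\lambda$ is independent of $\xi$ and has a law $\nu$ on $[\lambda_0,\infty)$, where $\lambda_0>0$. A fixed level, as in \cite{HLZ21}, is the case $\nu=\delta_\lambda$. For $L\in\Lip(\Theta)$ define
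\begin{equation}\label{eq:train}
\theta_L(\Gamma)\in\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{L(\theta)+\frac\lambda2|\theta-\xi|^2\Big\},\qquad T_f(L)=\E_\Gamma f(\theta_L(\Gamma)).
\end{equation}
The minimizer is almost surely unique. The ensemble of size $m$ is $\bar h_m=\frac1m\sum_{j\le m}f(\theta_{L_n}(\Gamma_j))$, with i.i.d.\ seeds. Its procedural error is $\bar h_m-T_f(L_n)$.

\textbf{Data Variability.} The data error is $T_f(L_n)-T_f(L_P)$. As in \cite{HLZ23}, the target $T_f(L_P)$ is the prediction with unlimited data and members. We use one statistical condition.

\begin{definition}
A family $q_z\in\Lip(\Theta)$, measurable in $z$, is \emph{tame} if $\|q_z\|\le G(z)$ with $PG^4<\infty$, and the functions $z\mapsto(q_z(\theta)-q_z(\theta'))/|\theta-\theta'|$, $\theta\ne\theta'$, form a VC-subgraph class.
\end{definition}

Consider a network composed of finitely many affine, ReLU, sigmoid, max-pooling and softmax attention layers, with square or logistic loss. Its difference quotients are definable in the real exponential field, and hence form a VC-subgraph class \cite{Wi96,vdD98}. So its loss is tame whenever inputs are bounded and labels have four moments. The data need not have a density.

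\section{Quantifying Epistemic Uncertainty without Linearization}\label{sec:fixed}

\subsection{The Ensemble Mean Is Differentiable}

Fix $L$ and $\lambda$, and set $F(\theta)=L(\theta)/\lambda+|\theta|^2/2$. The minimizers in \eqref{eq:train} form the set $M(\xi)$ of maximizers in
\[
\varphi(\xi)=\max_{\theta\in\Theta}\{\ip{\xi}{\theta}-F(\theta)\}.
\]
Let $u(\xi)\in M(\xi)$ be a Borel selection. Then $\varphi$ is convex and $u=\nabla\varphi$ almost everywhere. Its distributional derivative is $Du=A\mu$, where $\mu$ is a nonnegative measure and $A(\xi)$ is positive semidefinite with trace one. The measure $\mu$ is carried by two sets:
\[
U=\{\xi:M(\xi)\text{ is a point}\},\qquad J=\{\xi:\operatorname{conv}M(\xi)\text{ is a segment }[u^-,u^+],\ u^-\ne u^+\}.
\]
On $J$ write $[f]=f(u^+)-f(u^-)$. For $\mu$-almost every $\xi\in U$, a Lipschitz function $f$ has a gradient $a_f(\xi)$ at $u(\xi)$ along the range of $A(\xi)$. Appendix \ref{app:tools} states these facts precisely. All these objects depend on $\lambda$. Define
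\begin{equation}\label{eq:form}
\cE_L(f,g)=\int\frac{\nu(d\lambda)}{\lambda}\left\{\int_U\ip{a_f}{Aa_g}\,\rho\,d\mu+\int_J\frac{[f]\,[g]}{|u^+-u^-|}\,\rho\,d\Hs\right\},
\end{equation}
where $\Hs$ is Hausdorff measure. Call $\lambda$ \emph{regular} if $M(\xi)=\{u^-,u^+\}$ for $\Hs$-almost every $\xi\in J$. Let $\Lambda(L)$ be the set of the other positive levels, and put $C_0=7\sqrt p\,\Delta/\lambda_0$.

\begin{theorem}\label{thm:diff}
For every $L\in\Lip(\Theta)$, the set $\Lambda(L)$ is at most countable. If $\nu(\Lambda(L))=0$, then for all $f,g\in\Lip(\Theta)$,
\begin{equation}\label{eq:had}
\frac{T_f(L+tg_t)-T_f(L)}{t}\longrightarrow-\cE_L(f,g)\qquad\text{as }t\to0,\ \|g_t-g\|\to0.
\end{equation}
The form $\cE_L$ is bilinear, symmetric and positive semidefinite, and $|\cE_L(f,g)|\le C_0\|f\|\|g\|$. Conversely, if $\nu=\delta_\lambda$ with $\lambda\in\Lambda(L)$, the limit does not exist for $f=g_t=L$.
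\end{theorem}

In particular, if $\lambda$ is drawn from an atomless law, however concentrated, then $T_f$ is Hadamard differentiable at \emph{every} Lipschitz landscape.

The first term of \eqref{eq:form} describes minimizers that move continuously. Suppose that $L,f,g$ are smooth, and that near $\xi$ the minimizer is unique, interior and nondegenerate. Differentiating $\xi=u+\nabla L(u)/\lambda$ then turns its integrand into the usual $\nabla f^T(\nabla^2L+\lambda I)^{-1}\nabla g$. The second term describes minimizers that switch. A perturbation of size $t$ switches a fraction of order $t$ of the members, and each of them moves by a distance of order one. The two effects therefore have the same order.

\subsection{The Two Errors Separate}

In the rest of this section, assume that $\ell$ is tame and $\nu(\Lambda(L_P))=0$. Put
\begin{equation}\label{eq:IF}
\IF(z)=-\cE_{L_P}(f,\ell_z-L_P),\qquad\sigma^2=P\,\IF^2,\qquad\tau^2=\Var f(\theta_{L_P}(\Gamma)).
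\end{equation}
By \eqref{eq:had}, $\IF$ is the influence function of $P\mapsto T_f(L_P)$.

\begin{theorem}\label{thm:clt}
We have $P\,\IF=0$ and
\[
T_f(L_n)-T_f(L_P)=\frac1n\sum_{i=1}^n\IF(z_i)+o(n^{-1/2})\quad\text{in }L^2.
\]
Hence $n\Var T_f(L_n)\to\sigma^2$. As $n,m\to\infty$ at any relative rate,
\[
\Big(\sqrt n\,\big(T_f(L_n)-T_f(L_P)\big),\ \sqrt m\,\big(\bar h_m-T_f(L_n)\big)\Big)\Rightarrow(\sigma Z,\tau W),
\]
with $Z,W$ independent standard normal variables. If the members attain the minimum in \eqref{eq:train} only to within $o(1/n)$, then $\bar h_m$ changes by $o_p(n^{-1/2})$.
\end{theorem}

\subsection{Challenges for Fixed-Seed Approaches}

A tempting way to isolate data variability is to freeze the seed and redraw the data. If the two errors of a single network were additive, this would give about $\sigma^2/n$. It can instead be larger by a factor of order $\sqrt n$.

\begin{theorem}\label{thm:seed}
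For $\xi\in J$, let $s(\xi)$ be the standard deviation of $[\ell_z]$ under $z\sim P$. Then
\[
\lim_{n\to\infty}\sqrt n\;\E\Var\big(f(\theta_{L_n}(\Gamma))\,\big|\,\Gamma\big)=\frac1{\sqrt\pi}\int\frac{\nu(d\lambda)}{\lambda}\int_J\frac{[f]^2\,s}{|u^+-u^-|}\,\rho\,d\Hs .
\]
\end{theorem}

When the right side is positive, the interaction of seed and data dominates the data variance of the ensemble. Averaging over seeds then improves the rate at which the dependence on the sample vanishes.

\section{Influence Function Method beyond NTK}

\subsection{Wide Networks That Learn Features}\label{sec:wide}

We now let the number of parameters grow. In this subsection $\Theta$ is the parameter set of one neuron $\psi_x(w)$, for instance $\psi_x(a,b)=a\ip{b}{x}_+$. A neuron may also be a fixed deep subnetwork. Assume that $\psi$ is bounded and tame with a constant envelope $G$, and that $Py^4<\infty$. Each of $N$ neurons has its own i.i.d.\ seed $\Gamma_j=(\xi_j,\lambda_j)$. The network and its objective are
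\begin{equation}\label{eq:wideobj}
h_{\mathbf w}(x)=\frac1N\sum_{j=1}^N\psi_x(w_j),\qquad\frac12P_n(h_{\mathbf w}-y)^2+\frac1{2N}\sum_{j=1}^N\lambda_j|w_j-\xi_j|^2 .
\end{equation}
In this scaling the neurons move by amounts of order one.

Call $\mathbf w$ \emph{neuronwise optimal} if no change of a single $w_j$ lowers the objective by more than $N^{-3}$. Global minimizers qualify. Greedy replacement, started at the points of $\Theta$ nearest to the anchors, also reaches such a state. It takes $O_p(N^3)$ moves, each a search in dimension $p$ only.

For $b\in L^2(P)$, define $Sb\in\Lip(\Theta)$ by $(Sb)(w)=\int b(z)\psi_x(w)\,P(dz)$. The limiting predictor is the solution of
\begin{equation}\label{eq:fix}
h^*(x)=T_{\psi_x}(V^*),\qquad V^*=S(h^*-y).
\end{equation}
Define a kernel and its integral operator by
\[
K(x,x')=\cE_{V^*}(\psi_x,\psi_{x'}),\qquad(\cK b)(x)=\int K(x,x')b(x')\,P_X(dx').
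\]

\begin{theorem}\label{thm:wide}
Equation \eqref{eq:fix} has a unique solution. Suppose that $\nu(\Lambda(V^*))=0$, which holds for every atomless $\nu$. Then $I+\cK$ is invertible on $L^2(P_X+\delta_{x_0})$. For any measurable neuronwise optimal $\hat{\mathbf w}$, as $n,N\to\infty$ at any relative rate,
\begin{equation}\label{eq:wide}
h_{\hat{\mathbf w}}(x_0)-h^*(x_0)=\frac1n\sum_{i=1}^n\IF_{\rm D}(z_i)+\frac1N\sum_{j=1}^N\IF_{\rm P}(\Gamma_j)+o_p(n^{-1/2}+N^{-1/2}).
\end{equation}
Here, with $\kappa_z=(y-h^*(x))K(\cdot,x)$,
\[
\IF_{\rm D}(z)=\big[(I+\cK)^{-1}(\kappa_z-P\kappa)\big](x_0),\qquad
\IF_{\rm P}(\Gamma)=\big[(I+\cK)^{-1}\big(\psi_\cdot(\theta_{V^*}(\Gamma))-h^*\big)\big](x_0).
\]
The two sums are independent, centered and asymptotically normal. Their variances are $\sigma^2/n$ and $\tau^2/N$, where $\sigma^2=P\,\IF_{\rm D}^2$ and $\tau^2=\E\,\IF_{\rm P}^2$.
\end{theorem}

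Substituting $K=K_{\rm NTK}/\lambda$ in $\IF_{\rm D}$ gives the population version of \cite[Theorem 4.1]{HLZ21}. Thus the kernel ridge form of the influence function survives feature learning. The kernel changes: it contains the curvature of $V^*$ and a term for switching neurons.

\subsection{Estimating the Influence Function}

Return to Section \ref{sec:fixed}. The symmetry of $\cE$ lets us estimate \eqref{eq:IF} without finding $J$. We add a small multiple of the test prediction to the loss, and read off the response of all training losses at once. A perturbation of this kind is used for regular parametric models in \cite{KM22}. Train twice with each of $m$ seeds, and set
\[
\hat\alpha(z)=\frac1{m\eps}\sum_{j=1}^m\big\{\ell_z(\theta_{L_n+\eps f}(\Gamma_j))-\ell_z(\theta_{L_n}(\Gamma_j))\big\},\qquad\widehat{\IF}=\hat\alpha-P_n\hat\alpha .
\]

\begin{theorem}\label{thm:est}
Under the assumptions of Theorem \ref{thm:clt}, let $\eps\downarrow0$, $m\eps\to\infty$ and $n\eps^2\to\infty$. Then $P_n(\widehat{\IF}-\IF)^2\to0$ and $P_n\widehat{\IF}{}^2\to\sigma^2$ in probability.
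\end{theorem}

The number $2m$ of training runs may grow arbitrarily slowly with $n$, even though $\sigma^2/n$ is negligible next to a positive $\tau^2$.

\section{Batching}

Fix $m'\ge2$ and split the data into $m'$ equal batches, with independent seeds. In the setting of Theorem \ref{thm:clt}, train $m/m'$ members on each batch and let $h_\infty=T_f(L_P)$. In the setting of Theorem \ref{thm:wide}, train a single network of width $N$ on each batch, and let $m=m'N$ and $h_\infty=h^*(x_0)$. Denote the sample mean and sample variance of the $m'$ batch predictions by $\bar Y$ and $\hat s^2$.

\begin{theorem}\label{thm:batch}
In either setting, if $\sigma,\tau>0$ and $n,m\to\infty$, then
\[
\frac{\bar Y-h_\infty}{\hat s/\sqrt{m'}}\Rightarrow t_{m'-1},\qquad\frac{\hat s^2/m'}{\sigma^2/n+\tau^2/m}\Rightarrow\frac{\chi^2_{m'-1}}{m'-1}.
\]
\end{theorem}

The second limit is the conclusion of \cite[Theorem 5.1]{HLZ21}, with its distributional hypothesis now proved. By the first, two wide networks suffice for an asymptotically exact interval.

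\section{Examples}

In these examples $\lambda$ is fixed, the input is constant, and the loss is $\frac12(h-y)^2$. The labels have mean $c$ and variance $s_y^2>0$.

\textbf{One ReLU Unit.} Let $h_\theta=\theta_+$, $c>0$ and $\Theta=[-R,R]$ with $R$ large. Put $\gamma=\sqrt{1+1/\lambda}$ and $a=c(\gamma-1)$. Up to truncation at $\pm R$, the minimizer is $\xi$ for $\xi<-a$, and $(c+\lambda\xi)/(1+\lambda)$ for $\xi>-a$. Therefore
\[
\IF(z)=(y-c)\Big\{\frac{\mathbb P(0<u(\xi)<R)}{1+\lambda}+(1-\gamma^{-1})\,a\rho(a)\Big\}.
\]
Averaging the exact fixed-seed derivative gives only the first summand. The resulting variance estimate is too small even with infinitely many members and observations. The limit in Theorem \ref{thm:seed} is $c^2(1-\gamma^{-1})^2(\gamma-1)\rho(a)s_y/\sqrt\pi>0$.

\textbf{A Wide Layer of ReLU Units.} Let $\psi(w)=w_+$ on the same $\Theta$, and let $c\ge1/2$. Then $r=c-h^*>0$ and $V^*(w)=-rw_+$. With $a=r/(2\lambda)$, a neuron jumps from $-a$ to $a$ at $\xi=-a$. Hence
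\[
K=\lambda^{-1}\big\{\mathbb P(0<u(\xi)<R)+a\rho(a)/2\big\},\qquad\IF_{\rm D}(z)=(y-c)K/(1+K).
\]
The switching term $a\rho(a)/2$ remains at infinite width.

\textbf{An Exceptional Level.} Let $\Theta=\{-1,0,1\}$, $h_\theta=\theta^2$ and $c=(1+\lambda)/2$. A member chooses $0$ when $|\xi|<(c-P_ny)/\lambda$. Thus $\sqrt n\,(1-T_f(L_n))\Rightarrow2\rho(0)s_yZ_+/\lambda$, which is not Gaussian. The set $\Lambda$ cannot be dropped from Theorem \ref{thm:clt}.

\section{Concluding Remarks}

Random anchoring makes the ensemble mean a differentiable statistical functional on arbitrary Lipschitz landscapes. Its derivative has a component that no calculation at a single minimizer can recover.

The results have three limits. They concern near-global minimizers in Section \ref{sec:fixed} and neuronwise minimizers in Section \ref{sec:wide}; we do not prove them for the local minima reached by gradient descent. The set $\Theta$ and the law $\nu$ stay fixed in the limits. Finally, the intervals cover the regularized population prediction, and do not account for its distance from the Bayes predictor.

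\appendix

\medskip
\noindent Appendix \ref{app:tools} states the published results that we use. Appendix \ref{app:proofs} proves the theorems in their order of appearance.

\section{Convex Functions and Empirical Processes}\label{app:tools}

We extend Lipschitz functions from $\Theta$ to $\R^p$ with the same constant. Balls $B(\xi,r)$ are open.

\textbf{(F1) Structure of $Du$.} We have $\partial\varphi=\operatorname{conv}M$. The map $u$ has locally bounded variation, and $Du$ is symmetric and positive semidefinite. The set where $\dim\partial\varphi\ge2$ is $\Hs$-null \cite{AAC92}. By compactness, $u$ is continuous at each point of $U$. At $\xi\in J$, put $\omega=(u^+-u^-)/|u^+-u^-|$. Then $u(\xi+tz)\to u^\pm$ as $t\downarrow0$ whenever $\pm\ip z\omega>0$. The structure theorem for BV maps \cite[Sections 3.7--3.9]{AFP00} therefore shows that $\mu$ is carried by $U\cup J$, that $Du|_U$ is the diffuse part of $Du$, and that
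\[
\mu|_J=|u^+-u^-|\,\Hs|_J .
\]
Since $u$ is bounded, integration by parts gives $\mu(B(0,r))=O(r^{p-1})$.

\textbf{(F2) Chain rule} \cite{AD90}, \cite[Theorem 3.101]{AFP00}. Let $f$ be Lipschitz. For $\mu$-almost every $\xi\in U$, the restriction of $f$ to $u(\xi)+\operatorname{range}A(\xi)$ is differentiable at $u(\xi)$. Its gradient $a_f(\xi)\in\operatorname{range}A(\xi)$ satisfies $D(f\circ u)|_U=Aa_f\,\mu|_U$.

\textbf{(F3) Poincar\'e inequality} \cite[Section 3.4]{AFP00}. If a BV function $v$ has mean $\bar v$ on a ball $B$ of radius $r$, then $\int_B|v-\bar v|\le C_p\,r\,|Dv|(B)$.

\textbf{(F4) Empirical processes} \cite[Theorems 2.5.2, 2.6.7, 2.14.1]{VW96}. The norm $\|\cdot\|$ is the supremum norm of the difference quotients, and a countable set of pairs determines it. So for tame $q$, the process $\mathbb G_n=\sqrt n(P_n-P)q$ converges weakly to a tight limit in $\Lip(\Theta)$, and $\sup_n\E\|\mathbb G_n\|^4<\infty$. Multiplication by a fixed function of $z$ preserves the VC-subgraph property \cite[Lemma 2.6.18]{VW96}.

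We use the following consequence. If functionals $\Phi_n$ on $\Lip(\Theta)$ are uniformly Lipschitz and tend to zero pointwise, then $\Phi_n(\mathbb G_n)\to0$ in $L^2$. Indeed, tightness and a finite net give convergence in probability, and the fourth moments are bounded. The same holds for functionals of two copies of $\mathbb G_n$.

\section{Proofs}\label{app:proofs}

We begin with a bound on how far a minimizer can move. Put
\begin{gather*}
\operatorname{gap}_\zeta(v)=\varphi(\zeta)-\ip\zeta v+F(v),\qquad\bar\mu(\xi,r)=r^{1-p}\mu(B(\xi,r)),\\
d_t(\zeta)=\max\{|v-u(\zeta)|:\ v\in\Theta,\ \operatorname{gap}_\zeta(v)\le t|v-u(\zeta)|\}.
\end{gather*}

\begin{lemma}\label{lem:disp}
Let $t,r>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $v$ maximizes $\ip\zeta\cdot-F-g$ and $\|g\|\le t$, then $v$ is admissible in the definition of $d_t(\zeta)$. Every $v\in\Theta$ satisfies $|v-u(\zeta)|\le d_t(\zeta)+\operatorname{gap}_\zeta(v)/t$.
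\item $\int d_t\,\rho\le7\sqrt p\,\Delta t$.
\item $\diam\partial\varphi(B(\xi,r))\le C_p\,\bar\mu(\xi,2r)$ and $d_t(\zeta)\le C_p\,\bar\mu(\zeta,6t)$.
\end{enumerate}
\end{lemma}

An estimate similar to the first one in (c) appears in \cite{CDM24}.

\begin{proof}
(a) Optimality gives $\operatorname{gap}_\zeta(v)\le g(u(\zeta))-g(v)$. For the second claim, either $v$ is admissible or $|v-u(\zeta)|<\operatorname{gap}_\zeta(v)/t$.

(b) Let $v$ be admissible and $w=v-u(\zeta)$. Using $v$ as a competitor at $\zeta+h$ gives
\begin{equation}\label{eq:sub}
\varphi(\zeta+h)-\varphi(\zeta)\ge\ip hv-t|w|\qquad(h\in\R^p).
\end{equation}
Together with convexity, this yields $\varphi(\zeta+h)-\varphi(\zeta)-\ip h{u(\zeta)}\ge(\ip hw-t|w|)_+$. Take $h=tZ$ with $Z\sim\mathcal N(0,I_p)$. Since $\E(Z_1-1)_+>1/14$,
\[
t\,d_t(\zeta)/14\le\E\varphi(\zeta+tZ)-\varphi(\zeta).
\]
Integrate against $\rho$, and put $\gamma=\sqrt{1+t^2}$. For any fixed $\theta_1\in\Theta$, the right side becomes
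\[
\E\varphi(\gamma\xi)-\E\varphi(\xi)\le(\gamma-1)\,\E\ip\xi{u(\gamma\xi)-\theta_1}\le t^2\sqrt p\,\Delta/2 .
\]

(c) Let $\bar u$ be the mean of $u$ on $B(\xi,2r)$. Take $\zeta\in B(\xi,r)$ and $v\in\partial\varphi(\zeta)$. Monotonicity of $\partial\varphi$ gives $\ip{v-\bar u}{\zeta'-\zeta}_+\le r|u(\zeta')-\bar u|$ for $\zeta'\in B(\zeta,r)$. Averaging over $\zeta'$ and using (F3) gives $|v-\bar u|\le C_p\bar\mu(\xi,2r)$.

For the second bound, take $h=2tw/|w|$ in \eqref{eq:sub}. Its left side is at most $\ip h{u(\zeta+h)}$, so $|w|\le2|u(\zeta+h)-u(\zeta)|$. Apply the first bound on $B(\zeta,3t)$.
\end{proof}

We restate this in terms of seeds. Let $\operatorname{exc}_{L,\Gamma}(v)=\lambda\operatorname{gap}_\xi(v)$ be the excess of the objective \eqref{eq:train} at $v$ over its minimum, and let $d^L_t(\Gamma)=d_{t/\lambda}(\xi)\le\Delta$. Then
\begin{gather}
|v-\theta_L(\Gamma)|\le d^L_t(\Gamma)+\operatorname{exc}_{L,\Gamma}(v)/t,\qquad\E\,d^L_t(\Gamma)\le C_0t,\label{eq:exc}\\
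\E|\theta_{L'}(\Gamma)-\theta_L(\Gamma)|\le C_0\|L'-L\|.\label{eq:lip}
\end{gather}

The main step is to compute one-sided derivatives at every level, regular or not. Let $u_t(\zeta)$ be a Borel maximizer of $\ip\zeta\cdot-F-tg$. For $\xi\in J$ and $s\in\R$, let $v_\xi(s)$ maximize $s\ip\omega\theta-g(\theta)$ over $M(\xi)$. This point is unique for all but countably many $s$, and it equals $u^{\operatorname{sgn}s}$ when $|s|>\|g\|$. Define
\[
j_\xi(f,g)=\int_\R\big\{f(v_\xi(s))-f(u^{\operatorname{sgn}s})\big\}\,ds .
\]

\begin{proposition}\label{prop:one}
Let $f,g,g'$ be Lipschitz, and let $u'_t,v'_\xi$ correspond to $g'$. As $t\downarrow0$,
\begin{align}
\frac1t\int\{f(u_t)-f(u)\}\rho&\to-\int_U\ip{a_f}{Aa_g}\rho\,d\mu+\int_Jj_\xi(f,g)\,\rho\,d\Hs,\label{eq:first}\\
\frac1t\int\{f(u_t)-f(u'_t)\}^2\rho&\to\int_J\int_\R\{f(v_\xi(s))-f(v'_\xi(s))\}^2\,ds\;\rho\,d\Hs.\label{eq:second}
\end{align}
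\end{proposition}

\begin{proof}
By scaling, assume $\|f\|,\|g\|,\|g'\|\le1$. Write $w_t=u_t-u$ and $e_t=(f(u_t)-f(u))/t$.

\emph{Step 1: transfer to $\mu$.} Let $k$ be the probability density proportional to $(7-|z|)_+$, and let $k_t=t^{-p}k(\cdot/t)$. Lemma \ref{lem:disp} gives
\begin{equation}\label{eq:dom}
|w_t|/t\le d_t/t\le C\,k_t*\mu .
\end{equation}
For any function $e$ with $|e|\le C\,k_t*\mu$, define, with $0/0=0$,
\[
I_t[e](\xi)=\int\frac{e(\zeta)}{(k_t*\mu)(\zeta)}\,k_t(\zeta-\xi)\,d\zeta .
\]
Then $|I_t[e]|\le C$. For $\chi=\rho$ or $\chi\in C_c^\infty$, Fubini's theorem gives $\int\chi e=\int I_t[\chi e]\,d\mu$. Moreover, $|I_t[\chi e]-\chi I_t[e]|(\xi)$ is at most $C$ times the oscillation of $\chi$ on $B(\xi,7t)$. As $\mu$ has polynomial growth,
\begin{equation}\label{eq:transfer}
\int\chi e-\int\chi\,I_t[e]\,d\mu\to0,\qquad\text{uniformly in such }e.
\end{equation}
It remains to find the limit of $\int\rho\,I_t[e_t]\,d\mu$ on $J$ and on $U$.

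\emph{Step 2: the set $J$.} Fix $\xi\in J$. The convex functions $z\mapsto(\varphi(\xi+tz)-\varphi(\xi))/t$ converge locally uniformly to $\max(\ip z{u^+},\ip z{u^-})$. Their Laplacians are nonnegative measures, so they converge vaguely to $|u^+-u^-|\Hs|_{\omega^\perp}$. Hence
\[
t\,(k_t*\mu)(\xi+tz)\to|u^+-u^-|\,\bar k(\ip z\omega),
\]
where $\bar k$ is the one-dimensional marginal of $k$. It is positive on $(-7,7)$.

The point $u_t(\xi+tz)$ maximizes $-\operatorname{gap}_\xi(\theta)/t+\ip z\theta-g(\theta)$. By compactness, its limit points lie in $M(\xi)$ and maximize $\ip z\theta-g(\theta)$ there. Thus $u_t(\xi+tz)\to v_\xi(\ip z\omega)$ for almost every $z$. Substitute $\zeta=\xi+tz$ in $I_t$, use bounded convergence, and integrate over $\omega^\perp$. The factor $\bar k$ cancels, and
\[
I_t[e_t](\xi)\to j_\xi(f,g)/|u^+-u^-| .
\]
By (F1) and bounded convergence, $J$ contributes the second term of \eqref{eq:first}.

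The same argument applies to $(f(u_t)-f(u'_t))^2/t$, and gives the right side of \eqref{eq:second}. For $\xi\in U$, compactness shows that $u(\zeta)$, $u_t(\zeta)$ and $u'_t(\zeta)$ tend to $u(\xi)$, uniformly in $\zeta\in B(\xi,7t)$. On that ball the squared expression is therefore $o(1)\,d_t/t$. So $U$ contributes nothing to it, and \eqref{eq:second} is proved.

\emph{Step 3: the mean displacement.} For a given $t$, almost everywhere $u_t=\nabla\varphi_t$, where $\varphi_t$ is the perturbed maximum. Also $(\varphi_t-\varphi)/t\to-g(u)$, boundedly and almost everywhere. Hence $w_t/t\to-D(g\circ u)$ as distributions. The functions $I_t[w_t/t]$ are uniformly bounded, so by \eqref{eq:transfer} they converge weak-$*$ in $L^\infty(\mu)$ to the $\mu$-density of $-D(g\circ u)$. Test against $\rho\,a_f1_U\in L^1(\mu)$ and use (F2):
\[
\int_U\ip{a_f}{I_t[w_t/t]}\,\rho\,d\mu\to-\int_U\ip{a_f}{Aa_g}\,\rho\,d\mu .
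\]
It now suffices to show that the uniformly bounded functions $E_t=|I_t[e_t]-\ip{a_f}{I_t[w_t/t]}|$ tend to zero locally in $\mu$-measure on $U$.

\emph{Step 4: displacements nearly lie in the range of $A$.} Fix $R\ge7$ and put $r=Rt$. Let $\xi\in U$ be a $\mu$-Lebesgue point of $A$ at which (F2) holds for $f$. These conditions hold $\mu$-almost everywhere on $U$. Take a unit vector $e\in\ker A(\xi)$, and let $c_r$ be the mean of $\ip ue$ on $B(\xi,3r)$.

Let $\zeta\in B(\xi,r)$ and $0<\delta<1$. By Lemma \ref{lem:disp}(c), the function $\zeta'\mapsto\varphi(\zeta'\pm re)-\varphi(\zeta')$ has Lipschitz constant at most $C\bar\mu(\xi,6r)$ on $B(\zeta,\delta r)$. Compare its value at $\zeta$ with its mean on this ball. Write the mean as an integral of $\pm\ip ue$ along segments, and apply (F3) with $D\ip ue=Ae\,\mu$. The result is
\[
\Big|\frac{\varphi(\zeta\pm re)-\varphi(\zeta)}r\mp c_r\Big|\le C\delta\,\bar\mu(\xi,6r)+C\delta^{-p}r^{1-p}\int_{B(\xi,3r)}|Ae|\,d\mu .
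\]
The last integral is $o(\mu(B(\xi,3r)))$, by the Lebesgue point property. Since $\delta$ is arbitrary, the left side is $o(\bar\mu(\xi,6r))$, uniformly in $\zeta$.

Now \eqref{eq:sub} with $h=\pm re$ gives
\[
|\ip e{u_t(\zeta)}-c_r|\le|w_t(\zeta)|/R+o(\bar\mu(\xi,6r)).
\]
The exact subgradients $u(\zeta)$ and $u(\xi)$ satisfy this bound without its first term. Let $\Pi$ be the orthogonal projection on $\ker A(\xi)$, and let $e$ run over an orthonormal basis of that space. For $\zeta\in B(\xi,7t)$ and $v\in\{u(\zeta),u_t(\zeta)\}$, we obtain
\[
|\Pi(v-u(\xi))|\le C|w_t(\zeta)|/R+o(\bar\mu(\xi,6Rt)),
\]
where $C$ does not depend on $R$.

\emph{Step 5: conclusion.} For these $v$, Lemma \ref{lem:disp}(c) gives $|v-u(\xi)|\le C\bar\mu(\xi,14t)\le C_R\,\bar\mu(\xi,6Rt)$. Also $v\to u(\xi)$ uniformly. By (F2) and $\|f\|\le1$,
\[
|f(v)-f(u(\xi))-\ip{a_f(\xi)}{v-u(\xi)}|\le|\Pi(v-u(\xi))|+o(|v-u(\xi)|).
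\]
Subtract the expansions for the two choices of $v$, divide by $t$, and use \eqref{eq:dom}. For $\mu$-almost every $\xi\in U$ this gives
\[
E_t(\xi)\le\frac CR+o(1)\,Q_t(\xi),\qquad Q_t(\xi)=t^{-p}\mu(B(\xi,6Rt))\int\frac{k_t(\zeta-\xi)}{(k_t*\mu)(\zeta)}\,d\zeta .
\]
Since $\mu$ need not be doubling, $Q_t$ need not be bounded pointwise. However, $B(\xi,6Rt)\subset B(\zeta,7Rt)$ whenever $k_t(\zeta-\xi)>0$. For any $a>0$ and small $t$, Fubini's theorem therefore yields
\[
\int_{B(0,a)}Q_t\,d\mu\le\int_{B(0,a+1)}t^{-p}\mu(B(\zeta,7Rt))\,d\zeta\le C_R\,\mu(B(0,a+2)).
\]
By Markov's inequality, $(E_t-C/R)_+\to0$ locally in $\mu$-measure on $U$. As $R$ is arbitrary, this proves \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
Fix $\xi\in J$. The Lipschitz function
\[
s\mapsto\max_{M(\xi)}\{s\ip\omega\theta-g(\theta)\}-\max_{M(\xi)}s\ip\omega\theta
\]
has derivative $\ip\omega{v_\xi(s)-u^{\operatorname{sgn}s}}$ almost everywhere, and equals $-g(u^\pm)$ near $\pm\infty$. Integrating the derivative shows that
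\begin{equation}\label{eq:aff}
j_\xi(l,g)=-[l][g]/|u^+-u^-|\qquad\text{for affine }l.
\end{equation}
If $M(\xi)=\{u^-,u^+\}$, every $f$ agrees on $M(\xi)$ with an affine function, so \eqref{eq:aff} holds for $f$.

Perturbing $L$ by $tg$ perturbs $F$ by $tg/\lambda$. For regular $\lambda$, \eqref{eq:first} therefore gives \eqref{eq:had} for $\nu=\delta_\lambda$, $g_t=g$ and $t\downarrow0$. The limit is linear in $g$, which also gives the case $t\uparrow0$. By \eqref{eq:lip}, the difference quotients are bounded by $C_0\|f\|\|g\|$. So we may integrate over $\lambda$, and the bound on $\cE_L$ follows. By \eqref{eq:lip} we may also replace $g$ with $g_t$. Bilinearity, symmetry and positivity are visible in \eqref{eq:form}.

To count the irregular levels, put $\beta=1/\lambda$, so that $F=\beta L+|\theta|^2/2$. Let $\Psi(\beta)=\int L(u)\rho$. By \eqref{eq:first} with $g=\pm L$, both one-sided derivatives of $\Psi$ exist at every $\beta>0$, and
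\[
\Psi'_+(\beta)-\Psi'_-(\beta)=\int_J\{j_\xi(L,L)+j_\xi(L,-L)\}\,\rho\,d\Hs .
\]
On $M(\xi)$ we have $\beta L(\theta)=\ip\xi\theta-|\theta|^2/2-\varphi(\xi)$. Thus $L=l+q$ there, with $l$ affine and
\[
q(\theta)=|\theta-u^-|\,|\theta-u^+|/(2\beta).
\]
By \eqref{eq:aff}, the integrand equals $j_\xi(q,L)+j_\xi(q,-L)$. Both terms are nonnegative, and both vanish if $M(\xi)=\{u^-,u^+\}$.

Otherwise $\max_{M(\xi)}q>0$. Choose $s_0$ so that $s_0\ip\omega\theta+l(\theta)$ is constant on the segment. For $g=-L$ and $s$ near $s_0$, we then have $q(v_\xi(s))\ge\frac12\max_{M(\xi)}q$. Hence $j_\xi(q,-L)>0$.

So $\lambda$ is irregular exactly when $\Psi'_+(\beta)>\Psi'_-(\beta)$. This proves the converse assertion. At each such $\beta$, there is a rational $c$ for which $\beta$ is a strict local minimizer of $b\mapsto\Psi(b)-cb$. A real function has at most countably many strict local minimizers, so $\Lambda(L)$ is at most countable.
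\end{proof}

We will need to exchange $\cE_L$ with integrals. If $q$ is tame and $\nu(\Lambda(L))=0$, then
\begin{equation}\label{eq:swap}
\int\cE_L(f,q_z)\,P(dz)=\cE_L(f,Pq).
\end{equation}
To see this, note that $T_f(L)$ is continuous in $(f,L)$ for the uniform norm, because the minimizer is almost surely unique. So $\cE_L$, a limit of difference quotients, is jointly measurable along measurable families. Linearity gives \eqref{eq:swap} with $P_n$ in place of $P$. Let $n\to\infty$, using the law of large numbers on the left and (F4) on the right.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Equation \eqref{eq:swap} gives $P\,\IF=0$. The functionals
\[
\Phi_n(g)=\sqrt n\,\{T_f(L_P+g/\sqrt n)-T_f(L_P)\}+\cE_{L_P}(f,g)
\]
are uniformly Lipschitz by \eqref{eq:lip}, and tend to zero pointwise by Theorem \ref{thm:diff}. Applying (F4) with $\mathbb G_n=\sqrt n(L_n-L_P)$ gives the $L^2$ expansion. The variance limit and the first Gaussian limit follow.

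Given the data, the members are bounded and i.i.d. Their variance $T_{f^2}(L_n)-T_f(L_n)^2$ tends to $\tau^2$ in probability, by \eqref{eq:lip}. So the conditional characteristic function of $\sqrt m(\bar h_m-T_f(L_n))$ tends in probability to that of $\tau W$. This gives joint convergence and independence.

For an optimization error $\delta_n=o(1/n)$, apply \eqref{eq:exc} with $L=L_n$ and $t=\sqrt{\delta_n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seed}]
First let $\nu=\delta_\lambda$ with $\lambda$ regular. Put $t=n^{-1/2}$ and
\[
\mathcal Q_t(g,g')=t^{-1}\E_\Gamma\{f(\theta_{L_P+tg})-f(\theta_{L_P+tg'})\}^2 .
\]
If $\mathbb G'_n$ is an independent copy of $\mathbb G_n$, the quantity in the theorem equals $\frac12\E\mathcal Q_t(\mathbb G_n,\mathbb G'_n)$. By \eqref{eq:lip}, the functionals $\mathcal Q_t$ are Lipschitz uniformly in $t$ and in $\lambda\ge\lambda_0$. They vanish at $(0,0)$.

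At a two-point tie, $v_\xi(s)$ switches at $s=[g]/|u^+-u^-|$. So \eqref{eq:second} gives
\[
\mathcal Q_t(g,g')\to\mathcal Q(g,g')=\frac1\lambda\int_J\frac{[f]^2\,|[g-g']|}{|u^+-u^-|}\,\rho\,d\Hs .
\]
By (F4) we may replace $\mathcal Q_t$ with $\mathcal Q$ in the expectation. At each $\xi\in J$, the scalar central limit theorem gives $\E|[\mathbb G_n-\mathbb G'_n]|\to2s(\xi)/\sqrt\pi$. These expectations are at most $(2PG^2)^{1/2}|u^+-u^-|$, and $\int_J[f]^2\rho\,d\Hs\le\|f\|^2\Delta\int\rho\,d\mu<\infty$. Dominated convergence, first over $J$ and then over $\lambda$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
\emph{Step 1: the limit objects.} Write $H(V)(x)=T_{\psi_x}(V)$. Let $V=S(h-y)$ and $V'=S(h'-y)$. Adding the optimality inequalities for $\theta_V$ and $\theta_{V'}$ gives
\[
\ip{H(V)-H(V')}{h-h'}_{L^2(P_X)}=\E\{(V-V')(\theta_V)-(V-V')(\theta_{V'})\}\le0 .
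\]
So $h\mapsto h-H(S(h-y))$ is strongly monotone on $L^2(P_X)$. It is Lipschitz by \eqref{eq:lip}, and such a map has a unique zero. Equation \eqref{eq:fix} then defines the bounded function $h^*$ at every point.

Let $\mathbb H=L^2(P_X+\delta_{x_0})$ and $(\mathcal Dg)(x)=\cE_{V^*}(\psi_x,g)$. Then $\sup|\mathcal Dg|\le C\|g\|$. By \eqref{eq:swap},
\[
\cK b=\mathcal DSb,\qquad\ip b{\cK b}_{L^2(P_X)}=\cE_{V^*}(Sb,Sb)\ge0,
\]
first for bounded $b$ and then for all $b$ by continuity. Thus $I+\cK$ has a bounded inverse on $L^2(P_X)$. The equation $b=a-\cK b$ determines $b(x_0)$, so the same holds on $\mathbb H$.

Let $S_n$ be $S$ with $P_n$ in place of $P$. Put $\eps=n^{-1/2}+N^{-1/2}$ and
\[
g_n=(S_n-S)(h^*-y),\qquad e_N=\frac1N\sum_j\psi_\cdot(\theta_{V^*}(\Gamma_j))-h^*,\qquad b_{n,N}=\eps^{-1}(I+\cK)^{-1}(e_N-\mathcal Dg_n).
\]
By linearity and \eqref{eq:swap}, $\eps b_{n,N}(x_0)$ is the sum of the two averages in \eqref{eq:wide}. These are independent averages of centered i.i.d.\ variables with finite variance. Writing $\hat h=h_{\hat{\mathbf w}}$, we must show that $\hat h(x_0)-h^*(x_0)=\eps b_{n,N}(x_0)+o_p(\eps)$.

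\emph{Step 2: deterministic directions.} As in convexity arguments for $M$-estimators \cite{Po91}, we use expansions at finitely many points only. By (F4) and the central limit theorem in $\mathbb H$, the pair $(g_n/\eps,b_{n,N})$ is asymptotically tight in $\Lip(\Theta)\times\mathbb H$. Fix $\eta>0$. There are finitely many deterministic pairs $(g,b)$, with $b$ bounded, for which the events
\[
\Omega_{g,b}=\{\|g_n/\eps-g\|\le\eta,\ \|b_{n,N}-b\|_{\mathbb H}\le\eta\}
\]
have a union of probability at least $1-\eta$ for large $n,N$. Fix one pair. Below, $C$ does not depend on $\eta$ or on the pair.

\emph{Step 3: a comparison network.} Define
\[
V^\circ=V^*+\eps(g+Sb),\qquad w_j^\circ=\theta_{V^\circ}(\Gamma_j),\qquad h^\circ=h_{\mathbf w^\circ}.
\]
These do not depend on the data. The difference $h^\circ(x)-h^*(x)-e_N(x)$ is an average of the i.i.d.\ terms $\psi_x(w^\circ_j)-\psi_x(\theta_{V^*}(\Gamma_j))$. By \eqref{eq:lip}, its variance is $O(\eps/N)=o(\eps^2)$ and its mean is $O(\eps)$, uniformly in $x$. By Theorem \ref{thm:diff}, its mean is $-\eps\mathcal D(g+Sb)(x)+o(\eps)$ for each $x$. Dominated convergence now gives
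\begin{equation}\label{eq:cand}
h^\circ-h^*-\eps b=\eps a+o_p(\eps),\qquad a=e_N/\eps-\mathcal Dg-(I+\cK)b,
\end{equation}
both in $L^2(P_n)$ and at $x_0$.

We can also write $a=(I+\cK)(b_{n,N}-b)+\mathcal D(g_n/\eps-g)$. So $\|a\|_{\mathbb H}\le C\eta$ on $\Omega_{g,b}$. The function $a$ is independent of the data and $\sup_x\E a(x)^4=O(1)$, so $P_na^2-Pa^2=o_p(1)$.

Consider the residual
\[
\mathcal R=S_n(h^\circ-y)-V^\circ=S_n(h^\circ-h^*-\eps b)+(g_n-\eps g)+\eps(S_n-S)b .
\]
We have $\|S_nv\|\le C\|v\|_{L^2(P_n)}$, and $\|(S_n-S)b\|=o_p(1)$ by (F4). Therefore
\begin{equation}\label{eq:res}
\|\mathcal R\|\le C\eta\eps+o_p(\eps)\qquad\text{on }\Omega_{g,b}.
\end{equation}

\emph{Step 4: the trained network is close to it.} Let $\hat V=S_n(\hat h-y)$ and $c_j(w)=\lambda_j|w-\xi_j|^2/2$. Let $\delta_j=|\hat w_j-w^\circ_j|$, with average $\bar\delta$. Replace $\hat w_j$ by $w_j^\circ$ in \eqref{eq:wideobj}, expand the square, and multiply by $N$. Neuronwise optimality gives
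\[
\hat V(\hat w_j)+c_j(\hat w_j)\le\hat V(w^\circ_j)+c_j(w^\circ_j)+C\delta_j/N+N^{-2}.
\]
Insert $\hat V=V^\circ+\mathcal R+S_n(\hat h-h^\circ)$ and average over $j$:
\[
\frac1N\sum_j\operatorname{exc}_{V^\circ,\Gamma_j}(\hat w_j)\le-P_n(\hat h-h^\circ)^2+(\|\mathcal R\|+C/N)\,\bar\delta+N^{-2}.
\]
Take $t=C_1\eta\eps$, with $C_1$ a large constant independent of $\eta$ and of the pair. By \eqref{eq:res}, $\|\mathcal R\|+C/N\le t/2$ on $\Omega_{g,b}$, outside an event of vanishing probability. There \eqref{eq:exc} gives
\[
\bar\delta\le\frac2N\sum_jd^{V^\circ}_t(\Gamma_j)+\frac2{N^2t}.
\]
The first term has mean at most $2C_0t$ and variance at most $4\Delta C_0t/N=o(\eps^2)$. The second is $o(\eps)$. Hence $\sup|\hat h-h^\circ|\le C\bar\delta\le C\eta\eps+o_p(\eps)$ on $\Omega_{g,b}$. Combining this with \eqref{eq:cand} at $x_0$,
\[
|\hat h(x_0)-h^*(x_0)-\eps b_{n,N}(x_0)|\le C\eta\eps+o_p(\eps)\qquad\text{on }\Omega_{g,b}.
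\]
There are finitely many pairs and $\eta$ is arbitrary, so \eqref{eq:wide} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $\alpha(z)=-\cE_{L_P}(\ell_z,f)$. By symmetry and \eqref{eq:swap}, $\IF=\alpha-P\alpha$. Put
\[
\alpha_\eps(z)=\{T_{\ell_z}(L_P+\eps f)-T_{\ell_z}(L_P)\}/\eps .
\]
Theorem \ref{thm:diff} gives $\alpha_\eps\to\alpha$ pointwise, and \eqref{eq:lip} gives $|\alpha_\eps|\le C_0\|f\|G$. So $\alpha_\eps\to\alpha$ in $L^2(P)$.

Now condition on the data. By \eqref{eq:lip}, the mean of $\hat\alpha(z)$ is within $2C_0G(z)\|L_n-L_P\|/\eps$ of $\alpha_\eps(z)$. Its variance is at most $G(z)^2\Delta C_0\|f\|/(m\eps)$. Since $\|L_n-L_P\|=O_p(n^{-1/2})$, we obtain $P_n(\hat\alpha-\alpha)^2\to0$ in probability. Centering and the law of large numbers give both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Let $v=\sigma^2/n+\tau^2/m$. The batch predictions $Y_1,\dots,Y_{m'}$ are independent. Apply Theorem \ref{thm:clt} or Theorem \ref{thm:wide} to each batch, along any subsequence on which $\sigma^2/(nv)$ converges. This shows that $(Y_k-h_\infty)/\sqrt{m'v}\Rightarrow\mathcal N(0,1)$. Both limits follow from the continuous mapping theorem and the joint law of the mean and variance of a normal sample.
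\end{proof}

\end{document}
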